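\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hf}{\mathcal{H}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\textbf{A third moment theorem for convex functionals\\[4pt] of general Gaussian processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Let $F$ be a convex functional of an arbitrary Gaussian process, with mean $0$, variance $1$ and a finite third moment. We prove that its total variation distance to the standard normal law is at most $3E[F^3]$. No stationarity, decay of correlations, smoothness or finite chaos expansion is assumed. We also prove that finitely many sequences of such functionals converge jointly to a Gaussian vector as soon as their third moments tend to zero and their covariances converge. The theorems of Nualart--Peccati and Peccati--Tudor thus have analogues on the whole convex cone, with the third moment in place of the fourth. For convex polynomials of bounded degree, the distance is of exact order $E[F^3]$, and each higher cumulant is bounded by a multiple of the third. As an application we determine, for every real $p\ge1$ and up to constants depending only on $p$, the distance to the normal law of the standardized $p$th power variation of any centered Gaussian vector. This gives exact rates for the standardized moment estimators of a sub-fractional Ornstein--Uhlenbeck process.

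\medskip
\noindent\textbf{Key words}: Central limit theorem; Berry--Ess\'een; third moment theorem; convexity; Malliavin calculus; power variation; non-stationary Gaussian process.

\section{Introduction}

This paper shows that the distance between a convex functional of a Gaussian process and the normal law is controlled by its skewness, and applies this fact to moment estimators for non-stationary Gaussian sequences.

Our starting point is a question of Douissi, Es-Sebaiy and Viens \cite{DEV}. They study the sum of squares of a general Gaussian sequence through the optimal fourth moment theorem \cite{NP2015}, which involves the third and fourth cumulants $\kappa_3$ and $\kappa_4$. They notice that their estimate of $\kappa_3$ dominates their estimate of $\kappa_4$, as happens for stationary sequences \cite{BBNP,NV}, and they ask whether this persists in the second chaos without their hypothesis on the covariance \cite[Remark 5]{DEV}.

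Inside the second chaos the answer is short. Write $F=\sum_i\lambda_i(N_i^2-1)$ with independent standard normal $N_i$. If all $\lambda_i\ge0$, as for a sum of squares, then $\kappa_4=48\sum\lambda_i^4\le3\kappa_3^{4/3}$. On the other hand $N_1N_2$ has $\kappa_3=0$ and is not normal. The sign condition says that $F$ is a \emph{convex} function of the underlying Gaussian variables. We show that convexity suffices for a third moment theorem, with no chaos structure at all.

Convex functionals include power variations $\sum|X_i|^p$ with $p\ge1$, norms and suprema of Gaussian processes, exponential functionals, largest eigenvalues of symmetric Gaussian matrices, and free energies $\log\sum e^{X_i}$. Call a variable \emph{standardized} if it has mean $0$ and variance $1$, and let $N\sim\mathcal N(0,1)$. For standardized convex functionals in $L^3$ we prove the following.

\begin{enumerate}
\item \emph{The third moment theorem} (Theorem \ref{main}):
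\[
d_{TV}(F,N)\le3E[F^3].
\]
The moment on the right is the signed one. It follows that $E[F_n^3]\to0$ if and only if $F_n\to N$ in law and $|F_n|^3$ is uniformly integrable.

\item \emph{Joint normality} (Theorem \ref{joint}). If the third moment of each component of a vector of such functionals tends to $0$, and the covariance matrix converges, then the vector converges in law to a Gaussian vector. No mixed third moment has to be checked. For multiple integrals, the corresponding statement with fourth moments is due to Peccati and Tudor \cite{PT}.

\item \emph{Exact rates for polynomials} (Theorem \ref{poly}). If $F$ is a convex polynomial of degree at most $q$, then $d_{TV}(F,N)\ge c_qE[F^3]$ and $|\kappa_j(F)|\le C_{q,j}\kappa_3(F)$ for all $j\ge3$.

\item \emph{Exact rates for power variations} (Theorem \ref{var}). For every $p\ge1$ and every centered Gaussian vector with unit variances and correlation matrix $R$, the standardization $F$ of $\sum|X_i|^p$ satisfies
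\[
c_p\frac{\tr R^3}{(\tr R^2)^{3/2}}\le d_{TV}(F,N)\le C_p\frac{\tr R^3}{(\tr R^2)^{3/2}}.
\]
The theorem also covers unequal variances, through weights, and all non-constant even convex functions of polynomial growth.
\end{enumerate}

We now compare these statements with earlier work. The fourth moment theorem \cite{NP2005} and its optimal form \cite{NP2015} concern a single chaos. The fourth moment theorem extends to sums of two chaoses of different parity, but fails for general finite sums \cite{BKS}; Edgeworth expansions for such sums are studied in \cite{M}. The third moment theorem of Neufcourt and Viens \cite{NV} concerns quadratic variations of stationary sequences. Non-stationary quadratic variations are treated in \cite{Vi,DEV,EC}. For other functions of Hermite rank two of a stationary sequence with covariance $\rho$, the upper bound $Cn^{-1/2}(\sum_{|k|\le n}|\rho(k)|^{3/2})^2$ is obtained in \cite{NZ} under several derivatives. The bounds of \cite{NPY,NNP} need only one derivative, and so apply to $|x|$, but they reach $n^{-1/2}$ only for summable $\rho$. Theorem \ref{var} is two-sided and assumes nothing about the covariance.

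On the side of convexity, it is well known that Ehrhard's inequality \cite{E} represents the law of a convex functional as a convex increasing image of the normal law. This has been used to compare mean and median \cite{K} and to study deviations \cite{PV,Va}; see also \cite{Ch}. Together with classical comparison theory \cite{vZ,DLS}, it yields $E[F^3]\ge0$ and a comparison for smooth test functions, from which convergence in law as $E[F^3]\to0$ could already be deduced. To our knowledge, the linear bound in total variation and the results in items 2--4 are new.

Item 1 comes from the observation that the Stein kernel of a convex functional is monotone. Items 2--4 need information which the one-dimensional representation does not contain. Item 2 uses a Gaussian change of variables along the vector fields $-DL^{-1}F$. Items 3 and 4 use an identity which writes $E[F^3]$ as a sum of two non-negative terms (Proposition \ref{identity}).

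The paper is organized as follows. Section 2 gathers the tools. Section 3 proves the general results. Section 4 treats power variations and the sub-fractional Ornstein--Uhlenbeck process. Two technical estimates are proved in the Appendix.

\section{Preliminaries}

\subsection{Elements of analysis on Wiener space}

Let $W$ be an isonormal Gaussian process over a real separable Hilbert space $\Hf$. We use the standard notation of \cite{NPbook,Nbook}: $I_k$ is the multiple integral, $D$ the Malliavin derivative, $\delta$ its adjoint, $L=-\delta D$, and $P_t=e^{tL}$. We write $|\cdot|$ for the norm of any $\Hf^{\otimes k}$, identify $\Hf^{\otimes2}$ with the Hilbert--Schmidt operators, and set $\|G\|_r=(E|G|^r)^{1/r}$. The normal distribution function is $\Phi$. We call $G$ \emph{smooth} if it is a $C^\infty$ function of finitely many $W(h)$ whose derivatives all have polynomial growth.

\begin{itemize}
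\item \textbf{Integration by parts}. For a centered $F\in L^2(\Omega)$, set
\[
u_F=-DL^{-1}F,\qquad M_F=Du_F.
\]
Then $F=\delta u_F$, so that $E[FG]=E\langle u_F,DG\rangle$ for $G\in\mathbb D^{1,2}$. For centered $F,G$, set
\[
\Gamma_{FG}=\langle DF,u_G\rangle,\qquad S_{FG}=\langle u_F,u_G\rangle+\tr(M_FM_G),
\]
where the first definition requires $F\in\mathbb D^{1,2}$. The chaos expansion gives
\begin{equation}\label{means}
E[\Gamma_{FG}]=E[S_{FG}]=E[FG].
\end{equation}

\item \textbf{Commutation relations}. For smooth centered $F$,
\begin{gather}
u_F=\int_0^\infty e^{-t}P_tDF\,dt,\qquad M_F=\int_0^\infty e^{-2t}P_tD^2F\,dt,\label{mehler}\\
DF=(1-L)u_F=u_F+\delta M_F,\qquad D^2F=2M_F+\delta DM_F.\label{comm}
\end{gather}
The first formula in (\ref{mehler}) holds on all of $\mathbb D^{1,2}$.

\item \textbf{Meyer and Poincar\'e inequalities} \cite[Section 1.5]{Nbook}. For $1<r<\infty$, the norm $\|G\|_r+\|DG\|_r+\|D^2G\|_r$ is equivalent to $\|(1-L)G\|_r$, and also to $\|LG\|_r$ on centered $G$. Moreover
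\[
\|\delta v\|_r\le C_r(\|v\|_r+\|Dv\|_r),\qquad\|G-EG\|_r\le C_r\|DG\|_r,
\]
where in the last inequality $G$ may be Hilbert-valued. All constants depend only on $r$.

\item \textbf{Hypercontractivity}. On a finite sum of chaoses, real or Hilbert-valued, all $L^r$ norms with $1<r<\infty$ are equivalent, with constants depending only on the exponents and the highest order.

\item \textbf{Cumulants} \cite[Chapter 8]{NPbook}. For $F$ in a finite sum of chaoses, put $\Gamma^{(0)}=F$ and $\Gamma^{(j+1)}=\langle DF,-DL^{-1}\Gamma^{(j)}\rangle$. Then $\kappa_{j+1}(F)=j!\,E[\Gamma^{(j)}]$.

\item \textbf{Stein's bounds} \cite[Chapter 3]{NPbook}. The distance $d_{TV}$ is the supremum of the differences of probabilities of Borel sets, and $d_W$ is the supremum of the differences of expectations of $1$-Lipschitz functions. For $F\in L^2$,
\begin{equation}\label{stein}
\max\{d_{TV}(F,N),d_W(F,N)\}\le\sup_{h\in C^1,\ |h'|\le2}\big|E[Fh(F)-h'(F)]\big|.
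\end{equation}
\end{itemize}

\subsection{Convex functionals}

An \emph{elementary convex functional} is a variable $\Psi(W(e_1),\dots,W(e_d))$ in $L^3(\Omega)$, where the $e_i$ are orthonormal and $\Psi:\R^d\to\R$ is convex. We call it \emph{regular} if $\Psi$ is $C^\infty$ and its derivatives of every positive order are bounded. The class $\Cv$ of \emph{convex functionals} is the closure in $L^3(\Omega)$ of the elementary ones.

The class $\Cv$ is a convex cone. It contains every $L^3$ variable which is a convex function of finitely many values of a Gaussian process. It also contains every $L^3$ variable which is a measurable convex function of $(W(e_i))_{i\ge1}$, as one sees by conditioning on the first $d$ coordinates.

\begin{lemma}\label{dense}
Every $F\in\Cv$ is a limit in $L^3$ of regular functionals. If $F\in\mathbb D^{1,2}$, they can be chosen to converge in $\mathbb D^{1,2}$ as well.
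\end{lemma}

\begin{proof}
A convex function on $\R^d$ is an increasing limit of maxima of finitely many affine functions. Hence $F$ is an $L^3$ limit of such maxima $F_k$. For $t>0$, $P_tF_k$ is regular by Mehler's formula, and it tends to $P_tF$ in both $L^3$ and $\mathbb D^{1,2}$. Now let $t\to0$.
\end{proof}

Ehrhard's inequality \cite{E} states that, for the standard Gaussian measure $\gamma$ on $\R^d$, non-empty closed convex sets $K_0,K_1$ and $0<s<1$,
\[
\Phi^{-1}\big(\gamma((1-s)K_0+sK_1)\big)\ge(1-s)\Phi^{-1}(\gamma(K_0))+s\Phi^{-1}(\gamma(K_1)).
\]
We use the following known consequence.

\begin{lemma}\label{ehrhard}
If $Q$ is the quantile function of $F\in\Cv$, then $g=Q\circ\Phi$ is convex and non-decreasing on $\R$.
\end{lemma}

\begin{proof}
For elementary $F$, the set $K_i=\{\Psi\le g(x_i)\}$ has measure at least $\Phi(x_i)$. On $(1-s)K_0+sK_1$ we have $\Psi\le(1-s)g(x_0)+sg(x_1)$, and this set has measure at least $\Phi((1-s)x_0+sx_1)$. So $g$ is convex. The property passes to limits in law, since quantile functions converge at the continuity points of the limit.
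\end{proof}

\section{General context}

\subsection{The third moment theorem}

\begin{theorem}\label{main}
For every standardized $F\in\Cv$,
\[
\max\{d_{TV}(F,N),d_W(F,N)\}\le3E[F^3].
\]
\end{theorem}

\begin{proof}
We use the following form of Fubini's theorem. If $a\in L^1(0,1)$ has integral $0$, $b$ is non-decreasing and $ab\in L^1(0,1)$, then
\begin{equation}\label{fubini}
\int_0^1ab\,dz=\int_{(0,1)}\Big(\int_z^1a\Big)\,db(z).
\end{equation}

\emph{Step 1: a monotone Stein kernel.} Let $Q$ and $g$ be as in Lemma \ref{ehrhard}. Then $Q$ is locally Lipschitz. Using right derivatives, put
\[
\ell(z)=\int_z^1Q,\qquad\tau(z)=\ell(z)Q'(z).
\]
The function $\ell$ is concave, vanishes at $0$ and $1$, and is positive in between. Suppose that $h\in C^1$, $|h'(x)|\le C(1+|x|^r)$ and $F\in L^{r+2}$. Write $h$ as a difference of two non-decreasing functions with the same bound on the derivative. Then (\ref{fubini}) gives
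\begin{equation}\label{kernel}
E[Fh(F)]=\int_0^1h'(Q)\,\tau\,dz,
\end{equation}
and the integral converges absolutely. In particular $\int\tau=1$ and $E[F^3]=2\int Q\tau$.

We have $0\le g'(x)\le g(x+1)-g(x)$ and $g\in L^3(\gamma)$, so $g'\in L^2(\gamma)$ by H\"older's inequality. By (\ref{mehler}) in dimension one, $g(x)=xu(x)-u'(x)$ with $u=\int_0^\infty e^{-t}P_tg'\,dt$. Hence $\ell(\Phi(x))=\int_x^\infty g\Phi'=u(x)\Phi'(x)$, and
\[
\tau(\Phi(x))=u(x)g'(x).
\]
Both factors are non-negative and non-decreasing. Thus $\tau$ is non-decreasing.

\emph{Step 2: a lower bound on $\ell$.} Choose $z_0\in(0,1)$ such that $\tau\le1$ on $(0,z_0)$ and $\tau\ge1$ on $(z_0,1)$. Let $s=\ell(z_0)/z_0$. By concavity, $\ell\le s$ on $[z_0,1]$ and $Q(z_0)=-\ell'(z_0)\ge-s$. Therefore $Q'\ge1/s$ on $(z_0,1)$, and
\[
sz_0=\int_{z_0}^1Q\ge-s(1-z_0)+\frac{(1-z_0)^2}{2s}.
\]
This means that $1-z_0\le\sqrt2\,s$. The function $k(z)=\min(z,z_0)-zz_0$ vanishes at $0$ and $1$, is affine on each side of $z_0$, and satisfies $k(z_0)\le\sqrt2\,\ell(z_0)$. Since $\ell$ is concave, $k\le\sqrt2\,\ell$ everywhere.

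\emph{Step 3: conclusion.} Apply (\ref{fubini}) with $b=\tau$, first to $a=\mathbf 1_{(z_0,1)}-(1-z_0)$ and then to $a=Q$:
\[
\int_0^1|\tau-1|=2\int_{z_0}^1(\tau-1)=2\int k\,d\tau\le2\sqrt2\int\ell\,d\tau=\sqrt2\,E[F^3].
\]
By (\ref{kernel}), the right side of (\ref{stein}) is at most $2\int|\tau-1|\le2\sqrt2\,E[F^3]$.
\end{proof}

The next proposition supplies uniform integrability, and a criterion for reversing the inequality.

\begin{proposition}\label{converse}
Let $F\in\Cv$ be standardized.
\begin{enumerate}
\item[(i)] $E|F|^3\le E|N|^3+E[F^3]$.
\item[(ii)] If $F\in L^5$ and $E[F^5]\le\Lambda E[F^3]$ for some $\Lambda>0$, then
\[
d_{TV}(F,N)\ge\Lambda^{-3/2}E[F^3],\qquad d_W(F,N)\ge\tfrac56\Lambda^{-1}E[F^3].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $h\in C^2$ have a non-decreasing second derivative, with $|h''(x)|\le C(1+|x|^r)$ and $F\in L^{r+2}$. The function $\chi=-L^{-1}(h-Eh(N))$ solves $x\chi'-\chi''=h-Eh(N)$. Its second derivative $\chi''=\int_0^\infty e^{-2t}P_th''dt$ is non-decreasing and obeys a bound of the same form. By (\ref{kernel}),
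\[
Eh(F)-Eh(N)=\int_0^1\chi''(Q)(\tau-1)\,dz\ge0,
\]
because this is the covariance of two non-decreasing functions. (This comparison is the $3$-convex order of \cite{DLS}.) Taking $h(x)=x^3-|x|^3$ proves (i).

For (ii), take the odd function $h(x)=-\sin(tx)-(tx)^3/6+(tx)^5/120$ with $t=\sqrt{10/\Lambda}$. It satisfies $h'''\ge0$, so
\[
-E\sin(tF)\ge\frac{t^3}6E[F^3]-\frac{t^5}{120}E[F^5]\ge\frac{t^3}{12}E[F^3].
\]
The left side is at most $2d_{TV}(F,N)$, and also at most $t\,d_W(F,N)$.
\end{proof}

If $F_n\in\Cv$ are standardized and $E[F_n^3]\to0$, then $F_n\to N$ in law and $\limsup E|F_n|^3\le E|N|^3$. Hence $|F_n|^3$ is uniformly integrable. Conversely, these two properties imply $E[F_n^3]\to0$. This is the equivalence stated in the introduction.

\begin{remark}
Some extra hypothesis is needed in (ii). For the standardization of $\max(N,-a)$, as $a\to\infty$, the third moment is equivalent to $3\Phi'(a)$, while the total variation distance is $O(\Phi'(a)/a)$. We do not claim that the constant $3$ in Theorem \ref{main} is optimal.
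\end{remark}

\subsection{An identity for the third moment}

Moment identities for Skorohod integrals go back to Privault \cite{P}. The one below is arranged so that convexity makes each term non-negative.

\begin{proposition}\label{identity}
For every smooth centered $F$,
\begin{equation}\label{third}
E[F^3]=3E\langle u_F,D^2F\,u_F\rangle+2E\tr M_F^3.
\end{equation}
For every centered $F\in\Cv$, the operator $M_F$ is almost surely non-negative, and
\begin{equation}\label{schatten}
E[F^3]\ge2E\tr M_F^3\ge2\tr(EM_F)^3.
\end{equation}
\end{proposition}

\begin{proof}
Write $u=u_F$, $M=M_F$, $\Gamma=\Gamma_{FF}$ and $T=DM$. The tensor $T$ is symmetric, and $Tu$ denotes the matrix obtained by contracting one of its indices with $u$. Two integrations by parts give
\begin{equation}\label{twice}
E[F^3]=2E[F\Gamma]=2E\langle u,D\Gamma\rangle,\qquad\langle u,D\Gamma\rangle=\langle u,D^2F\,u\rangle+\langle Mu,DF\rangle.
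\end{equation}
By (\ref{comm}) and the duality between $D$ and $\delta$, for any smooth $\Theta$,
\begin{align}
E[\Theta\langle u,D^2F\,u\rangle]&=2E\big[\Theta\big(\langle u,Mu\rangle+\tr((Tu)M)\big)\big]+E\langle(Tu)u,D\Theta\rangle,\label{weighted}\\
E\langle Mu,DF\rangle&=E\big[\langle u,Mu\rangle+\tr((Tu)M)\big]+E\tr M^3.\notag
\end{align}
Taking $\Theta=1$ shows that $E\langle Mu,DF\rangle=\frac12E\langle u,D^2F\,u\rangle+E\tr M^3$. With (\ref{twice}), this proves (\ref{third}).

If $F$ is regular, then $D^2F\ge0$, and $M\ge0$ by (\ref{mehler}). This gives the first inequality in (\ref{schatten}). Both facts extend to $\Cv$ by Lemma \ref{dense} and Fatou's lemma, since $\|M_F\|_2\le\|F\|_2$ by (\ref{means}). The second inequality is Jensen's inequality for the Schatten $3$-norm.
\end{proof}

Second order Poincar\'e inequalities \cite{C,NPR} deduce approximate normality from a small Hessian. Inequality (\ref{schatten}) goes in the opposite direction.

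\subsection{Joint asymptotic normality}

\begin{theorem}\label{joint}
Let $F_n^1,\dots,F_n^k\in\Cv$ be standardized. Assume that $E[(F_n^i)^3]\to0$ and $E[F_n^iF_n^j]\to\Sigma_{ij}$ for all $i,j$. Then
\[
(F_n^1,\dots,F_n^k)\overset{law}{\longrightarrow}\mathcal N(0,\Sigma).
\]
If moreover all the $F_n^i$ belong to $\mathbb D^{1,2}$, then $\langle DF_n^i,-DL^{-1}F_n^j\rangle\to\Sigma_{ij}$ in $L^1(\Omega)$.
\end{theorem}

The last statement is the analogue of the criterion of Nualart and Ortiz-Latorre \cite{NO}. The norms $\|DF_n^i\|_2$ need not be bounded, so the variance may escape to chaoses of higher and higher order. The main step of the proof is the following lemma.

\begin{lemma}\label{pair}
Let $F_n,G_n$ be standardized regular functionals with $E[F_n^3]\to0$ and $E[G_n^3]\to0$. Then $\Gamma_{F_nF_n}\to1$ and $\Gamma_{F_nG_n}-\Gamma_{G_nF_n}\to0$ in $L^1$, and $E[F_nG_n^2]\to0$.
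\end{lemma}

\begin{proof}
We omit the index $n$, and view $F,G$ as functions of one standard Gaussian vector $\xi\in\R^d$.

\emph{Step 1: a change of variables.} Fix $a,b\ge0$ and let $v=au_F+bu_G$. This is the gradient of a smooth convex function, so $x\mapsto x+v(x)$ is a diffeomorphism of $\R^d$. For Borel $h\ge0$, the change of variables formula (see \cite{UZ} for its role on Wiener space) reads
\[
Eh(\xi)=E\big[h(\xi+v)\det(I+Dv)\,e^{-\langle\xi,v\rangle-|v|^2/2}\big].
\]
Since $Dv\ge0$, we have $\log\det(I+Dv)\ge\tr Dv-\frac12|Dv|^2$. Also $\langle\xi,v\rangle-\tr Dv=\delta v=aF+bG$. Finally, convexity gives $F(\xi+v)\ge F+a\Gamma_{FF}+b\Gamma_{FG}$. Therefore, for every non-decreasing $\zeta:\R\to[0,\infty)$,
\begin{equation}\label{key}
E\Big[\zeta(F+a\Gamma_{FF}+b\Gamma_{FG})\,e^{-aF-bG-\frac12(a^2S_{FF}+2abS_{FG}+b^2S_{GG})}\Big]\le E\zeta(F).
\end{equation}

\emph{Step 2: compactness.} By Proposition \ref{converse}, $F$ and $G$ are bounded in $L^3$. By Meyer's inequalities and the bound $S_{FG}^2\le S_{FF}S_{GG}$, the three variables $S$ are bounded in $L^{3/2}$.

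For $s>0$, use (\ref{key}) with $a=0$, $b=1/s$ and $\zeta=\mathbf 1_{(s,\infty)}$. The integrand is at least $e^{-3/2}$ when $\Gamma_{FG}>2s^2$, $|F|\le s$, $G\le s$ and $S_{GG}\le s^2$. Hence
\[
P(\Gamma_{FG}>2s^2)\le(1+e^{3/2})P(|F|>s)+P(G>s)+P(S_{GG}>s^2)\le Cs^{-3}.
\]
The same argument applies to $\Gamma_{FF}$, $\Gamma_{GF}$ and $\Gamma_{GG}$. The positive parts of these four variables are thus uniformly integrable, and by (\ref{means}) the variables are bounded in $L^1$.

Every subsequence therefore has a further subsequence along which $F$, $G$, the four $\Gamma$'s and the three $S$'s converge jointly in law. Mark the limits with a bar. By Theorem \ref{main}, $\bar F$ and $\bar G$ are standard normal. Fatou's lemma for the negative parts of the $\Gamma$'s, together with (\ref{means}), gives
\begin{equation}\label{fatou}
E\bar\Gamma_{FF}\ge E\bar S_{FF}=1,\qquad E\bar\Gamma_{FG}\ge E\bar S_{FG}.
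\end{equation}
By Fatou's lemma again, (\ref{key}) holds for the limits when $\zeta$ is also bounded and continuous. By monotone convergence it then holds for $\zeta(x)=e^{\lambda x}$, $\lambda\ge0$, with right side $e^{\lambda^2/2}$.

\emph{Step 3: identification of the limits.} Take $b=0$ and $\lambda=a+\mu$ with $\mu\ge0$. We get
\[
E\exp\Big(\mu\bar F+a\mu(\bar\Gamma_{FF}-1)+\frac{a^2}2(2\bar\Gamma_{FF}-\bar S_{FF}-1)\Big)\le e^{\mu^2/2}.
\]
With $\mu=0$ and $a\to\infty$, this forces $2\bar\Gamma_{FF}-\bar S_{FF}-1\le0$ almost surely. By (\ref{fatou}), equality holds. With $\mu=1$ and $a\to\infty$, it then forces $\bar\Gamma_{FF}\le1$. By (\ref{fatou}) again, $\bar\Gamma_{FF}=\bar S_{FF}=1$. Likewise $\bar\Gamma_{GG}=\bar S_{GG}=1$.

Now take $b=1$ and $\lambda=a$. The terms in $a^2$ cancel, leaving
\[
E\exp\Big(a(\bar\Gamma_{FG}-\bar S_{FG})-\bar G-\frac12\Big)\le1\qquad\text{for all }a\ge0.
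\]
So $\bar\Gamma_{FG}\le\bar S_{FG}$, and equality holds by (\ref{fatou}). Exchanging $F$ and $G$, and using $S_{FG}=S_{GF}$, we find
\[
\bar\Gamma_{FG}=\bar\Gamma_{GF}=\bar S_{FG}=:K,\qquad|K|\le1.
\]
The variables $\Gamma_{FF}-1$, $\Gamma_{GG}-1$, $\Gamma_{FG}-S_{FG}$ and $\Gamma_{GF}-S_{FG}$ thus tend to $0$ in probability. They are centered and have uniformly integrable positive parts, so they tend to $0$ in $L^1$. This proves the first two claims, and shows that the $\Gamma$'s are uniformly integrable.

\emph{Step 4: the mixed moment.} For $h\in C^1(\R^2)$ with compact support, integrate by parts in $E[Fh(F,G)]$ and $E[Gh(F,G)]$, and pass to the limit. With $h$ evaluated at $(\bar F,\bar G)$, we obtain
\[
E[\bar Fh]=E[\partial_1h+K\partial_2h],\qquad E[\bar Gh]=E[K\partial_1h+\partial_2h].
\]
These identities extend to polynomials by truncation, since $K$ is bounded and $\bar F,\bar G$ are normal. The first, with $h(x,y)=y^2$, gives $E[\bar F\bar G^2]=2E[K\bar G]$. The second, with $h(x,y)=xy$, gives $E[\bar F\bar G^2]=E[K\bar G]$. Hence $E[\bar F\bar G^2]=0$. As $|F|^3$ and $|G|^3$ are uniformly integrable, $E[FG^2]\to0$.
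\end{proof}

\begin{proof}[Proof of Theorem \ref{joint}]
By Lemma \ref{dense} we may assume that all the functionals are regular. Let $\mathcal Z$ be the set of sequences of centered regular functionals with bounded variances and third moments tending to $0$. Rescaling Proposition \ref{converse}(i) gives
\[
E|F|^3\le(\Var F)^{3/2}E|N|^3+E[F^3].
\]
So a sequence in $\mathcal Z$ is bounded in $L^3$, and it tends to $0$ in $L^3$ along any subsequence on which its variance does.

Take two sequences in $\mathcal Z$, and a subsequence along which both variances converge. Their mixed third moments tend to $0$, by H\"older's inequality if one limiting variance is $0$, and by Lemma \ref{pair} otherwise. Thus $\mathcal Z$ is stable under addition.

For $a\in[0,\infty)^k$, it follows that $\sum a_iF_n^i$ belongs to $\mathcal Z$. By Theorem \ref{main} it converges in law to $\mathcal N(0,\langle a,\Sigma a\rangle)$. Any limit law of the vector has normal marginals, so its Laplace transform is entire. That transform equals $e^{\langle a,\Sigma a\rangle/2}$ on the positive orthant, hence everywhere. This proves the joint convergence.

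Finally, apply Lemma \ref{pair} to the pair $F_n^i,F_n^j$, and to the standardization of $2F_n^i+F_n^j$, whose variance is at least $1$. By bilinearity, $\Gamma_{F_n^iF_n^j}+\Gamma_{F_n^jF_n^i}\to2\Sigma_{ij}$ in $L^1$, while the difference of these two terms tends to $0$.
\end{proof}

\subsection{Optimal rates in finite sums of chaoses}

\begin{theorem}\label{poly}
Let $F=\sum_{k=1}^qI_k(f_k)$ be standardized and belong to $\Cv$. Then, for $d=d_{TV}$ and for $d=d_W$,
\[
c_q\,\kappa_3(F)\le d(F,N)\le3\kappa_3(F),
\]
and $|\kappa_j(F)|\le C_{q,j}\,\kappa_3(F)$ for every $j\ge3$. The positive constants depend only on their indices.
\end{theorem}

\begin{proof}
Fix an integer $J\ge5q^4$. By (\ref{schatten}), $E\|M_F\|_{\op}^3\le\kappa_3$. Lemma \ref{network} in the Appendix then gives $\|\Gamma^{(J)}\|_2\le C\kappa_3^{4/3}$. This is at most $C\kappa_3$, since $\kappa_3\le C_q$ by hypercontractivity.

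Let $\phi(t)=E[e^{itF}]$. Integrating by parts $J$ times,
\[
-i\phi'(t)=E[Fe^{itF}]=\phi(t)\sum_{j=1}^{J-1}\frac{\kappa_{j+1}}{j!}(it)^j+(it)^JE[\Gamma^{(J)}e^{itF}].
\]
On $[-1,1]$ we have $\operatorname{Re}\phi\ge1/2$, so we may divide by $\phi$ and integrate:
\[
\Big|\log\phi(t)+\frac{t^2}2-\sum_{j=3}^J\frac{\kappa_j}{j!}(it)^j\Big|\le C\kappa_3,\qquad|t|\le1.
\]
On the same interval, $|\log\phi(t)+t^2/2|\le4d_{TV}(F,N)\le12\kappa_3$ by Theorem \ref{main}. The polynomial in the last display is therefore bounded by $C\kappa_3$ on $[-1,1]$. All norms on polynomials of degree at most $J$ are equivalent, so $|\kappa_j|\le C_{q,J}\kappa_3$ for $3\le j\le J$.

In particular $E[F^5]=\kappa_5+10\kappa_3\le C_q\kappa_3$, and Proposition \ref{converse}(ii) gives the lower bounds.
\end{proof}

\section{Application to power variations and Ornstein--Uhlenbeck processes}

\subsection{Convex variations of an arbitrary Gaussian vector}

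Let $X_1,\dots,X_n$ be jointly Gaussian and standardized, with correlations $\rho_{ij}$. For weights $w_i>0$ and a function $\varphi$, set
\[
V=\sum_{i=1}^nw_i\varphi(X_i),\qquad A=\big(\sqrt{w_iw_j}\,\rho_{ij}\big)_{i,j\le n},\qquad\eta(A)=\frac{\tr A^3}{(\tr A^2)^{3/2}}.
\]
The matrix $A$ may be singular. The power variation $\sum|\sigma_iX_i|^p$ of a vector with unequal variances corresponds to $\varphi(x)=|x|^p$ and $w_i=\sigma_i^p$.

\begin{theorem}\label{var}
Let $\varphi$ be even, convex, non-constant and of polynomial growth. There are constants $c_\varphi,C_\varphi>0$, depending only on $\varphi$, such that for $d=d_{TV}$ and for $d=d_W$,
\[
c_\varphi\,\eta(A)\le d\Big(\frac{V-EV}{\sqrt{\Var V}},N\Big)\le C_\varphi\,\eta(A).
\]
\end{theorem}

\begin{proof}
Rescale the weights so that $\tr A^2=1$, and put $F=V-EV\in\Cv$. The number $m=E[\varphi(N)(N^2-1)]=\int\Phi'\,d\varphi'$ is positive. Since $\varphi$ is even, its Hermite expansion shows that the covariance of $\varphi(X_i)$ and $\varphi(X_j)$ lies between $m^2\rho_{ij}^2/2$ and $\rho_{ij}^2\Var\varphi(N)$. Hence
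\[
m^2/2\le E[F^2]\le\Var\varphi(N).
\]
Write $X_i=W(h_i)$ and $B=\sum w_ih_i\otimes h_i$. This operator has the same non-zero eigenvalues as $A$. The second chaos kernel of $F$ is $EM_F=mB/2$, so (\ref{schatten}) gives
\[
E[F^3]\ge\frac{m^3}4\tr A^3.
\]
Lemma \ref{moments} in the Appendix gives $|E[F^3]|+|E[F^5]|\le C_\varphi\tr A^3$. The upper bound now follows from Theorem \ref{main}, and the lower bound from Proposition \ref{converse}(ii).
\end{proof}

In particular, a sequence of such variations is asymptotically normal if and only if $\eta(A)\to0$. For given weights and correlations, neither this condition nor the order of the error depends on $\varphi$. H\"older's inequality gives $\eta(A)\ge n^{-1/2}$, so no covariance structure yields a rate faster than $n^{-1/2}$.

\subsection{Sub-fractional Ornstein--Uhlenbeck process}

Let $S^H$, $0<H<1$, be the centered Gaussian process with covariance $s^{2H}+t^{2H}-\frac12((s+t)^{2H}+|s-t|^{2H})$. For $\theta>0$, let
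\[
dX_t=-\theta X_t\,dt+dS_t^H,\qquad X_0=0.
\]
The variances $E[X_i^2]$, $i\ge1$, are positive. With $f_H(\theta)=H\Gamma(2H)\theta^{-2H}$, it is shown in \cite[Propositions 8 and 9]{DEV} that
\begin{equation}\label{OU}
|E[X_i^2]-f_H(\theta)|\le Ci^{2H-2},\qquad|E[X_iX_j]|\le C(1+|i-j|)^{2H-2}.
\end{equation}
The statistic $\hat f_{n,p}=\frac1n\sum_{i=1}^n|X_i|^p$ estimates $f_H(\theta)^{p/2}E|N|^p$, which determines $\theta$ when $H$ is known. The case $p=2$ is the estimator of \cite{DEV}. Let $F_{n,p}$ be the standardization of $\hat f_{n,p}$. Below, $\asymp$ denotes two-sided bounds with constants depending only on $p$, $H$ and $\theta$.

\begin{theorem}\label{OUthm}
For every $p\ge1$ and all $n\ge2$,
\[
d_{TV}(F_{n,p},N)\asymp d_W(F_{n,p},N)\asymp
\begin{cases}
n^{-1/2}&\text{if }0<H<2/3,\\
n^{-1/2}\log n&\text{if }H=2/3,\\
n^{6H-9/2}&\text{if }2/3<H<3/4,\\
(\log n)^{-3/2}&\text{if }H=3/4,\\
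1&\text{if }3/4<H<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\Sigma_n$ be the covariance matrix of $(X_1,\dots,X_n)$. The matrix in Theorem \ref{var} is $A=\Delta\Sigma_n\Delta$, where $\Delta$ is diagonal with entries bounded above and below by positive constants. Hence $\eta(A)\asymp\eta(\Sigma_n)$.

For $0<\beta<1$, let $R_n=((1+|i-j|)^{-\beta})_{i,j\le n}$. Three ordered indices with gaps $a\le b$ contribute a term of order $(1+a)^{-\beta}(1+b)^{-2\beta}$ to $\tr R_n^3$. Summing, we obtain
\begin{equation}\label{traces}
\tr R_n^2\asymp n\sum_{b=1}^nb^{-2\beta},\qquad\tr R_n^3\asymp n\sum_{b=1}^nb^{1-3\beta}.
\end{equation}
If $H\le1/2$, use (\ref{OU}) and (\ref{traces}) with $\beta=3/4$ to get $\tr\Sigma_n^3\le Cn$. Since $\tr\Sigma_n^2\ge cn$ and $\eta(\Sigma_n)\ge n^{-1/2}$, the result follows.

If $H>1/2$, take $\beta=2-2H$. Then
\[
E[X_iX_j]=H(2H-1)\int_0^i\!\!\int_0^je^{-\theta(i-s)-\theta(j-t)}\big(|s-t|^{-\beta}-(s+t)^{-\beta}\big)\,dt\,ds,
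\]
and the integrand is non-negative. For $i,j\in[n/2+1,n]$, restrict the integral to $[i-1,i]\times[j-1,j]$, where $s+t\ge2|s-t|$. This gives $E[X_iX_j]\ge c(1+|i-j|)^{-\beta}$. Together with (\ref{OU}), we get $c\tr R_{\lfloor n/2\rfloor}^k\le\tr\Sigma_n^k\le C\tr R_n^k$ for $k=2,3$. The rates now follow from (\ref{traces}).
\end{proof}

\begin{remark}
For $p=2$, Theorem \ref{OUthm} shows that the total variation bounds of \cite[Proposition 12]{DEV} are sharp, except at $H=2/3$, where one logarithm can be removed. Centering $\hat f_{n,p}$ at $f_H(\theta)^{p/2}E|N|^p$ instead of its mean changes either distance by at most the bias term $Cn^{-1/2}\sum_{i\le n}|E[X_i^2]-f_H(\theta)|$, which tends to $0$ for $H<3/4$.
\end{remark}

\section{Appendix}

\begin{lemma}\label{network}
Let $F=\sum_{k=1}^qI_k(f_k)$ be standardized, and let $\varepsilon^3=E\|M_F\|_{\op}^3$. If $J\ge5q^4$, then $\|\Gamma^{(J)}\|_2\le C_{q,J}\,\varepsilon^4$.
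\end{lemma}

\begin{proof}
The kernels are symmetric and satisfy $|f_k|\le1$. We have
\[
P_tM_F=\sum_{k=2}^q(k-1)e^{-(k-2)t}I_{k-2}(f_k).
\]
Solving a Vandermonde system expresses each operator $I_{k-2}(f_k)$ as a linear combination of the $P_tM_F$, $t=0,\dots,q-2$. By Jensen's inequality, $E\|I_{k-2}(f_k)\|_{\op}^3\le C_q\varepsilon^3$.

Let $1\le r\le k-1$, and let $a\in\Hf^{\otimes r}$ and $b\in\Hf^{\otimes(k-r)}$ be symmetric. The product formula gives
\[
(k-2)!\,\langle f_k,a\otimes b\rangle=E\big\langle I_{r-1}(a),I_{k-2}(f_k)I_{k-r-1}(b)\big\rangle_{\Hf}.
\]
By H\"older's inequality and hypercontractivity, this is at most $C_q\varepsilon|a||b|$ in absolute value. Thus $f_k$, viewed as an operator from $\Hf^{\otimes r}$ to $\Hf^{\otimes(k-r)}$, has norm at most $C_q\varepsilon$ for $1\le r\le k-1$. It also has norm at most $1$ for every $0\le r\le k$.

By induction and the product formula, $\Gamma^{(J)}$ is a finite linear combination of multiple integrals, with coefficients depending only on $q$ and $J$. Each of their kernels is obtained by contracting $J+1$ of the kernels $f_k$ along a connected multigraph without loops, possibly leaving some indices free. The graph is connected because each new copy of $F$ is contracted at least once with the preceding ones.

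Fix such a graph and a root. Order the vertices by distance from the root, breaking ties arbitrarily. View the kernel at each vertex as an operator from its indices joined to earlier vertices to its remaining indices, tensored with the identity on all other open indices. The contracted tensor results from applying these operators in order to the scalar $1$. Each operator has norm at most $1$. Its norm is at most $C_q\varepsilon$ if the vertex has both an earlier and a later neighbor.

At most $5q^4<J+1$ vertices lie within distance $4$ of the root, so some vertex lies at distance $5$. The four inner vertices of a shortest path to it have both kinds of neighbor. The contracted tensor therefore has norm at most $(C_q\varepsilon)^4$.
\end{proof}

\begin{lemma}\label{moments}
In the setting of Theorem \ref{var}, suppose that $\tr A^2=1$, and let $F=V-EV$. Then $|E[F^3]|+|E[F^5]|\le C_\varphi\tr A^3$.
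\end{lemma}

\begin{proof}
The constants below depend on $\varphi$ only through upper bounds on the norms $\|\varphi'(N)\|_r$. Replacing $\varphi$ by $P_t\varphi$ and then letting $t\to0$, we may therefore assume that $F$ is smooth. Put $\eta=\tr A^3\le1$. We write $G=O(a)$ if $\|G\|_r\le C_{\varphi,r}\,a$ for every finite $r\ge2$.

Let $\psi=-L^{-1}(\varphi-E\varphi(N))$. This function is even and $(1-L)\psi'=\varphi'$. By Meyer's inequalities, $\psi_i^{(k)}:=\psi^{(k)}(X_i)=O(1)$ for $k=1,2,3$. In the notation of the proof of Proposition \ref{identity},
\[
u=\sum w_i\psi_i'h_i,\qquad M=\sum w_i\psi_i''h_i^{\otimes2}\ge0,\qquad T=\sum w_i\psi_i'''h_i^{\otimes3}.
\]

\emph{Step 1: deterministic bounds.} Recall that $B=\sum w_ih_i^{\otimes2}$ has norm at most $1$. Put
\[
d_i=\langle h_i,Bh_i\rangle=\sum_jw_j\rho_{ij}^2,\qquad y_i^2=|Bh_i|^2+\sum_jw_j\rho_{ij}^2d_j.
\]
Then $d_i\le|Bh_i|\le1$, $\sum w_id_i=1$ and $\sum w_i|Bh_i|^2=\eta$. Consequently
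\begin{equation}\label{y}
y_i^2\le2,\qquad\sum w_iy_i^2=\eta+\sum w_jd_j^2\le2\eta.
\end{equation}
For any real numbers $c_j$, the inequalities $2|c_jc_k|\le c_j^2+c_k^2$ and $\|A\|_{\op}\le1$ give, respectively,
\begin{equation}\label{HS}
\Big|\sum w_jc_jh_j^{\otimes2}\Big|^2\le\sum w_jd_jc_j^2,\qquad\Big|\sum w_jc_jh_j\Big|^2\le\sum w_jc_j^2.
\end{equation}

\emph{Step 2: directional derivatives.} By (\ref{HS}), $M=O(1)$. Since $Eu=0$, Poincar\'e's inequality gives $u=O(1)$, and so $F=\delta u=O(1)$. Define
\[
Y_i=\langle u,h_i\rangle,\qquad Z_i=\langle DF,h_i\rangle=(1-L)Y_i,\qquad e_i=\langle h_i,Mh_i\rangle.
\]
We have $EY_i=0$ and $DY_i=Mh_i$, whose mean is $E[\psi''(N)]Bh_i$. Moreover $D^2Y_i=\sum_jw_j\rho_{ij}\psi_j'''h_j^{\otimes2}$, which is $O(y_i)$ by (\ref{HS}). Poincar\'e's inequality, applied twice, and Meyer's inequalities show that
\[
Mh_i,\ e_i,\ Y_i,\ Z_i\quad\text{are all }O(y_i).
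\]
By (\ref{y}) and the inequalities of H\"older and Minkowski, each of the following five variables is $O(\eta)$:
\begin{gather}
\langle u,Mu\rangle=\sum w_i\psi_i''Y_i^2,\qquad\langle Mu,DF\rangle=\sum w_i\psi_i''Y_iZ_i,\qquad\tr M^3=\sum w_i\psi_i''|Mh_i|^2,\notag\\
\tr((Tu)M)=\sum w_i\psi_i'''Y_ie_i,\qquad\langle(Tu)u,DF\rangle=\sum w_i\psi_i'''Y_i^2Z_i.\label{five}
\end{gather}
Using (\ref{twice}), and (\ref{weighted}) with $\Theta=1$ and $\Theta=F^2$, we deduce that
\begin{equation}\label{two}
|E[F^3]|\le C\eta,\qquad\big|E[F^2\langle u,D\Gamma\rangle]\big|\le C\eta.
\end{equation}

\emph{Step 3: fluctuations of $\Gamma$.} Let $S=S_{FF}$ and $\sigma^2=E[F^2]$. By (\ref{comm}), $\Gamma=S+\delta(Mu)$. Also
\[
D(Mu)=Tu+M^2,\qquad DS=2Mu+2\sum w_i\psi_i'''e_ih_i.
\]
Since $M\ge0$, we have $|Mu|^2\le|M|\langle u,Mu\rangle$ and $|M^2|^2\le|M|\tr M^3$, and both are $O(\eta)$ by (\ref{five}). By (\ref{HS}) and (\ref{y}), both $Tu=\sum w_i\psi_i'''Y_ih_i^{\otimes2}$ and $\sum w_i\psi_i'''e_ih_i$ are $O(\sqrt\eta)$. The inequalities of Poincar\'e and Meyer now give
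\[
\Gamma-\sigma^2=(S-ES)+\delta(Mu)=O(\sqrt\eta).
\]

\emph{Step 4: the fifth moment.} Two integrations by parts yield
\[
E[F^5]=4E[F^3\Gamma]=8E[F\Gamma^2]+4E[F^2\langle u,D\Gamma\rangle].
\]
Furthermore, $E[F\Gamma^2]=E[F(\Gamma-\sigma^2)^2]+\sigma^2E[F^3]$ by (\ref{twice}). Each term is at most $C\eta$ in absolute value, by (\ref{two}) and Step 3.
\end{proof}

\end{document}
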